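# Exact Step Size Margins and Optimal Regret Coefficients for Online Linear Quadratic Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steady state online gradient descent (SS-OGD) tracks a sequentially revealed reference by adding a learned correction to the LQR feedback. We ask what the poles of the LQR loop alone guarantee about its step size and its regret. Both answers are governed by one explicit function $\gamma_\star$ of the poles. Every normalized step below $\gamma_\star$ stabilizes every plant with these poles, in any dimension, and every step above it destabilizes one of them. With a fifth of this step, the dynamic regret for references of size $\bar R$ and path length $L$ is at most $34\bar RL/\gamma_\star$ plus a horizon-independent term. For every choice of poles, no causal controller can replace $34$ by a number below $1/17$. For smooth, $\mu$-strongly convex costs, the optimal coefficient has order $1/(\mu\gamma_\star)$.

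**Index Terms:** Optimal tracking, online control, stability margins.

## I. Introduction

In online linear quadratic tracking, each input must be chosen before the next reference point is known. Karapetyan et al. [1] proposed SS-OGD for this task. It closes an inner loop with the linear quadratic regulator (LQR) and adjusts a bias along the gradient of the steady state cost, evaluated on measured signals. They prove stability for sufficiently small steps, and dynamic regret linear in the path length of the reference. Their constants involve norms, transient bounds and decay rates of the closed-loop matrices, and they leave the improvement of the regret coefficients open.

In this letter, we ask what the choice of the LQR gain buys the learning loop around it. We show that it makes everything except the closed-loop poles irrelevant to the guarantees. The reason is that the LQR loop is lossless, so the gradient update experiences it only as a phase lag, and the poles limit this lag. For every set of poles we find the exact guaranteed step size margin. We also find the minimax coefficient of the path length up to an absolute constant, and show that SS-OGD attains it. The coefficient is the reciprocal of the margin. Neither depends on the dimension or conditioning of the plant, and both stay bounded as poles approach the unit circle away from the point $1$.

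Regret linear in the path length is also obtained in [2], [3], with plant-dependent constants. The lower bound of [2] matches the order in the path length, but not the dependence on the plant. Goel and Hassibi [4] compute, for a given plant, the optimal controller relative to the sum of *squared* increments. Converting such a guarantee to path length can lose an unbounded factor (Section V). In feedback optimization, step sizes are certified by timescale separation [5] or dominance conditions [6], in terms of Lyapunov and Lipschitz constants. The largest integral gain for a fully specified plant is computed in [7]. The exact threshold for a scalar recursion with pure delay is due to Levin and May [8], and our margin reduces to theirs when all poles are zero.

Several tools below are classical. Losslessness is a form of Kalman's return difference identity [9]. We combine it with the Bernstein inequality for rational functions [10] and a form of Foster's reactance theorem [11]. Our hard instances exploit non-minimum phase zeros, in the spirit of [12].

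*Notation:* We write $\|x\|_Q^2=x^\top Qx$, and $^*$ for the conjugate transpose. Matrix norms are spectral norms. For sequences, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\ell_2$, and $\hat f(\zeta)=\sum_tf_t\zeta^t$. On the unit circle we put $\omega=|1-\zeta|$, and $\oint$ denotes the average over the circle.

## II. Problem Statement

Consider the system $x_{t+1}=Ax_t+Bu_t$, with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. For a reference $r_t$, let $e_t=x_t-r_t$ and

$$J=\|e_T\|_P^2+\sum_{t=0}^{T-1}\left(\|e_t\|_Q^2+\|u_t\|_R^2\right),$$

where $P$ is the stabilizing solution of the discrete algebraic Riccati equation. We call $(A,B,Q,R)$ a plant, and assume the following throughout.

**Assumption 1.** *$Q\succeq0$, $R\succ0$, $(A,B)$ is stabilizable and $(Q^{1/2},A)$ is detectable.*

A causal policy knows the plant and $x_0$, and chooses $u_t$ from $r_0,\dots,r_t$, possibly at random. Its dynamic regret $\mathcal R$ is its cost minus the minimum of $J$ over all input sequences.

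Let $\Sigma=R+B^\top PB$, $K=\Sigma^{-1}B^\top PA$, $F=A-BK$ and $S=(I-F)^{-1}B$. SS-OGD with a step matrix $\Gamma\succ0$ and $v_0=0$ is

$$u_t=-Ke_t+v_t,\qquad v_{t+1}=v_t-\Gamma\left((I-KS)^\top Ru_t+S^\top Qe_{t+1}\right).\tag{1}$$

Put $\tilde\Gamma=\Sigma^{1/2}\Gamma\Sigma^{1/2}$. We call $\gamma=\|\tilde\Gamma\|$ the *normalized step*, and denote the condition number of $\tilde\Gamma$ by $\chi$. The choice in [1] is $\Gamma=2\alpha I$, for which $\gamma=2\alpha\|\Sigma\|$. The choice $\Gamma=\gamma\Sigma^{-1}$ has $\chi=1$. The two coincide for a single input, and for identical decoupled axes as in the quadrotor of [1].

**Definition 2.1 (Size and Path Length).** *Let $W=Q+K^\top\Sigma K$. A reference has size $\bar R$ if $\|r_t\|_W\le\bar R$ for all $t$. Its path length is $L=\sum_{t<T}\|r_{t+1}-r_t\|_W$.*

These quantities do not depend on the state coordinates.

**Definition 2.2 (Pole Class and Critical Step).** *Let $\Lambda=(\lambda_1,\dots,\lambda_k)$, $k\ge0$, be a list in the open unit disc, closed under conjugation. The class $\mathcal P(\Lambda)$ consists of all plants, of any dimensions, with $F\prod_j(F-\lambda_jI)=0$. Define*

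$$b(\zeta)=\prod_{j=1}^k\frac{\zeta-\bar\lambda_j}{1-\lambda_j\zeta},\qquad \phi(\theta)=\sum_{j=1}^k\int_0^\theta\frac{1-|\lambda_j|^2}{|1-\lambda_je^{is}|^2}\,ds,$$

*so that $b(e^{i\theta})=e^{i\phi(\theta)}$. The critical step is*

$$\gamma_\star=2\sin\frac{\theta_\star}2,\qquad\text{where }\theta_\star\in(0,\pi]\text{ solves }\ \phi(\theta_\star)+\frac{\theta_\star}2=\frac\pi2 .\tag{2}$$

By the Cayley–Hamilton theorem, every plant belongs to the class of its own LQR spectrum. Poles need only be counted with their multiplicity in the minimal polynomial, so identical axes count once.

## III. The Step Size Margin of SS-OGD

We change variables to

$$\nu_t=\Sigma^{1/2}(u_t+Kx_t),\quad y_t=\begin{bmatrix}Q^{1/2}x_{t+1}\\R^{1/2}u_t\end{bmatrix},\quad \rho_t=\begin{bmatrix}Q^{1/2}r_t\\0\end{bmatrix},\quad\sigma_t=\Sigma^{1/2}Kr_t .$$

The transfer function from $\nu$ to $y$ is

$$N(\zeta)=\sum_{l\ge0}N_l\zeta^l=\begin{bmatrix}Q^{1/2}(I-\zeta F)^{-1}B\\R^{1/2}\left(I-\zeta K(I-\zeta F)^{-1}B\right)\end{bmatrix}\Sigma^{-1/2}.$$

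With $\bar N=N(1)$, the update (1) reads

$$\nu_{t+1}-\sigma_{t+1}=\nu_t-\sigma_t-\tilde\Gamma\bar N^\top(y_t-\rho_{t+1}),\qquad\nu_0=\sigma_0.\tag{3}$$

**Lemma 3.1.** *Let $\Pi=P-Q\succeq0$. Along every trajectory,*

$$\|y_t\|^2+\|x_{t+1}\|_\Pi^2=\|\nu_t\|^2+\|x_t\|_\Pi^2,\tag{4}$$

*and $N^*N=I$ on the unit circle. For a plant in $\mathcal P(\Lambda)$, the product $N(\zeta)\prod_j(1-\lambda_j\zeta)$ is a polynomial of degree at most $k$.*

*Proof:* Completing the square with the Riccati equation gives
$$\|x_t\|_Q^2+\|u_t\|_R^2+\|x_{t+1}\|_P^2=\|x_t\|_P^2+\|\nu_t\|^2,$$
which is (4). Since $F$ is stable, summing (4) from $x_0=0$ shows that $N$ is an isometry of $\ell_2$. Hence $N^*N=I$.

The identity $K=R^{-1}B^\top PF$ shows that $N(\zeta)-N_0=\zeta CF(I-\zeta F)^{-1}B\Sigma^{-1/2}$ for a constant matrix $C$. For $l\ge k$, the coefficient of $\zeta^l$ in $F(I-\zeta F)^{-1}\prod_j(1-\lambda_j\zeta)$ is $F^{l-k+1}\prod_j(F-\lambda_jI)=0$. ∎

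At $\zeta=1$ the lemma gives $S^\top QS+(I-KS)^\top R(I-KS)=\Sigma$. The steady state cost of [1] therefore has Hessian exactly $2\Sigma$. Thus $\gamma$ is the usual product of step size and curvature, whose stability limit without dynamics is $2$.

The closed loop (3) is governed by

$$G(\zeta)=(1-\zeta)\tilde\Gamma^{-1}+\zeta\bar N^\top N(\zeta).$$

The next lemma is the main technical step, and is proved in Appendix I.

**Lemma 3.2.** *For every plant in $\mathcal P(\Lambda)$ and every $|\zeta|=1$:*

*(i) $\|N(\zeta)-\bar N\|$ and $\|\zeta N(\zeta)-\bar N\|$ are at most $2\omega/\gamma_\star$.*

*(ii) If $\eta:=\gamma/\gamma_\star<1$, then $G(\zeta)$ is invertible and*

$$\|G(\zeta)^{-1}\|\le\frac{1+\eta}{1-\eta}\cdot\frac{\gamma}{\sqrt{\gamma^2+\omega^2}} .$$

One family of plants gives all our converse results. A real stable all-pass function of degree $k$ has a realization with $k$ states and an orthogonal system matrix [13]. Write $b(\zeta)=D_0+\zeta C_0(I-\zeta A_0)^{-1}B_0$ in this way, so that $A_0$ has spectrum $\Lambda$, and set

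$$A=\begin{bmatrix}A_0&0\\C_0&0\end{bmatrix},\quad B=\begin{bmatrix}B_0\\D_0\end{bmatrix},\quad Q=\begin{bmatrix}0&0\\0&1\end{bmatrix},\quad R=\epsilon>0.\tag{5}$$

Then $Q+A^\top A=I$, $B^\top A=0$ and $B^\top B=1$. Hence $P=I$, $K=0$ and $W=Q$, and the plant lies in $\mathcal P(\Lambda)$. Omitting zero rows, $N=(b,\sqrt\epsilon)^\top/\sqrt{1+\epsilon}$.

**Theorem 3.3.** *For every $\Lambda$:*

*(i) If $\gamma<\gamma_\star$, the closed loop of SS-OGD is exponentially stable for every plant in $\mathcal P(\Lambda)$.*

*(ii) If $\gamma>\gamma_\star$, it is exponentially unstable for the plant (5) with sufficiently small $\epsilon$.*

The proof is given in Appendix II. In particular, the step size assumption of [1] holds whenever

$$\alpha\,\|R+B^\top PB\|<\sin(\theta_\star/2),$$

and no larger function of $\Lambda$ can stand on the right.

## IV. Regret Analysis

The critical step also controls the regret, over the whole range $\gamma<\gamma_\star$.

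**Theorem 4.1.** *Let the plant be in $\mathcal P(\Lambda)$ and let $\eta=\gamma/\gamma_\star<1$. For every horizon and every reference of size $\bar R$ and path length $L$, SS-OGD satisfies*

$$\sqrt{\mathcal R}\le\|r_T\|_P+\frac{1+\eta}{1-\eta}\left(\|x_0\|_P+\sqrt{\left(\chi^2+(\chi+2\eta)^2\right)\frac{\bar R(L+2\bar R)}{\gamma}}\right).$$

*In particular, for $\Gamma=\frac15\gamma_\star\Sigma^{-1}$,*

$$\mathcal R\le\frac{34\,\bar R(L+2\bar R)}{\gamma_\star}+51\left(\|r_T\|_P+\tfrac32\|x_0\|_P\right)^2 .$$

We prove this in Section IV-A, using two lemmas. The first is a form of the regret identity in [1], [14].

**Lemma 4.2.** *Set $\rho_t=0$ outside $1\le t\le T$, and let $p_t=\sum_{l\ge0}N_l^\top\rho_{t+1+l}$. Every policy has $\mathcal R=\sum_{t<T}\|\nu_t-\nu_t^\star\|^2$, where $\nu^\star$ does not depend on the policy and $\sum_{t=0}^{T-1}\|\nu^\star_t-p_t\|^2\le\|r_T\|_\Pi^2$.*

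*Proof:* We have
$$J=\|e_0\|_Q^2+\sum_{t<T}\|y_t-\rho_{t+1}\|^2+\|x_T-r_T\|_\Pi^2 .$$
Write $(y_{0:T-1},\Pi^{1/2}x_T)=U\nu+U_0x_0$. By (4), $U^\top U=I$ and $U^\top U_0=0$. Hence $J$ equals $\|\nu-\nu^\star\|^2$ plus a term independent of $\nu$, with $\nu^\star=U^\top(\rho_{1:T},\Pi^{1/2}r_T)$. Finally, $U^\top(\rho_{1:T},0)=p_{0:T-1}$ and $\|U\|=1$. ∎

**Lemma 4.3.** *Let $(f_t)_{t\ge0}$ be finitely supported, with $\|f_t\|\le\bar R$ and $\sum_{t\ge0}\|f_{t+1}-f_t\|\le V$. For $0<\gamma\le2$, define $s$ and $h$ by*
$$s_0=0,\qquad s_{t+1}-s_t=\gamma h_t,\qquad h_t=f_t-\tfrac12(s_t+s_{t+1}).$$
*Then*

$$\oint\frac{\omega^2}{\gamma^2+\omega^2}\|\hat f\|^2\le\|h\|^2\le\frac{\bar RV}\gamma .$$

*Proof:* We have $\hat f=\left(1+\frac\gamma2\frac{1+\zeta}{1-\zeta}\right)\hat h$. On the circle, $\frac{1+\zeta}{1-\zeta}$ is imaginary with modulus at most $2/\omega$. This gives the first inequality.

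Next, $s_{t+1}=\frac{2-\gamma}{2+\gamma}s_t+\frac{2\gamma}{2+\gamma}f_t$ is a convex combination, so $\|s_t\|\le\bar R$ and $s_t\to0$. Telescoping and summation by parts give
$$\gamma\|h\|^2=\sum_t\langle s_{t+1}-s_t,f_t\rangle=\sum_t\langle s_{t+1},f_t-f_{t+1}\rangle\le\bar RV.\qquad∎$$

### A. Proof of Theorem 4.1

Continue (3) forever with $r_t=0$ for $t>T$. The value $\rho_0$ does not enter (3), and we set it to zero as in Lemma 4.2. All signals are in $\ell_2$ by Theorem 3.3.

Write $\hat y=N\hat\nu+\hat o$, where the free response $o$ has $\|o\|=\|x_0\|_\Pi$ by (4). Transforming (3) gives

$$G\hat\nu=(1-\zeta)\tilde\Gamma^{-1}\hat\sigma+\bar N^\top\hat\rho-\zeta\bar N^\top\hat o .$$

The two-sided sequence $p$ has transform $\hat p=\zeta^{-1}N^*\hat\rho$. Subtracting $G\hat p$ and using $N^*(I-NN^*)=0$,

$$G(\hat\nu-\hat p)=(1-\zeta)\tilde\Gamma^{-1}(\hat\sigma-\hat p)+(\bar N-N)^*(I-NN^*)\hat\rho-\zeta\bar N^\top\hat o .$$

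Here $\|\tilde\Gamma^{-1}\|=\chi/\gamma$, $\|\hat p\|\le\|\hat\rho\|$, and $I-NN^*$ is an orthogonal projection. Lemma 3.2 therefore gives, at each point of the circle,

$$\|\hat\nu-\hat p\|\le\frac{1+\eta}{1-\eta}\left(\|\hat o\|+\frac{\omega\left(\chi\|\hat\sigma\|+(\chi+2\eta)\|\hat\rho\|\right)}{\sqrt{\gamma^2+\omega^2}}\right).$$

The sequence $f_t=(\sigma_t,\rho_t)$ is bounded by $\bar R$. Its variation is at most $L+2\bar R$, where the extra terms come from $\rho_0=0$ and from the return to zero after $T$.

The first claim now follows from the Cauchy–Schwarz inequality, Parseval's identity, Lemmas 4.2 and 4.3, and $\Pi\preceq P$. For $\chi=1$ and $\eta=1/5$, the squared coefficient is $\frac94\cdot\frac{74}{25}\cdot\frac5{\gamma_\star}=33.3/\gamma_\star$. The second claim follows from $(a+c)^2\le1.02a^2+51c^2$. ∎

If the gain in (1) acts on $x_t$ instead of $e_t$, then $\sigma$ disappears from (3), and the theorem holds with $W=Q$.

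### B. A Matching Lower Bound

**Theorem 4.4.** *For every $\Lambda$ there is a plant in $\mathcal P(\Lambda)$ with the following property. For every $\bar R>0$ and for arbitrarily large $L$, there is a random reference of size $\bar R$ and path length $L$, with $x_0=r_T=0$, on which every causal policy has*

$$\mathbb E\,\mathcal R\ge\frac{\bar RL}{17\gamma_\star}.$$

*Proof:* Use the plant (5). By scaling, take $\bar R=1$. Let $b_l$ be the Taylor coefficients of $b$. For a summable sequence $(f_l)_{l\ge0}$ define

$$E(f)=\sum_{i\ge0}\Big|\sum_{l\ge0}b_{i+l}f_l\Big|^2,\qquad V(f)=|f_0|+\sum_{l\ge0}|f_{l+1}-f_l| .$$

**Random bursts.** Let $f$ be real with $|f_l|\le1$, and let $f^H$ be its restriction to $0\le l<H$, extended by zero. Put $t_j=(2j-1)H$ and $T=2HM$. Take independent uniform signs $\xi_1,\dots,\xi_M$, and set

$$r_t=(0,g_t),\qquad g_t=\sum_{j=1}^M\xi_jf^H_{t-t_j}.$$

Then $L=MV(f^H)$ and $r_T=0$. By Lemma 4.2, $\nu_t^\star=(1+\epsilon)^{-1/2}\sum_lb_lg_{t+1+l}$.

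At time $t=t_j-1-i$, with $0\le i<H$, the input $\nu_t$ does not depend on $\xi_j$. The coefficient of $\xi_j$ in $\nu_t^\star$ is $(1+\epsilon)^{-1/2}\sum_lb_{i+l}f_l^H$. Averaging over $\xi_j$ and summing over $i$ and $j$,

$$\frac{\mathbb E\,\mathcal R}L\ge\frac{\sum_{i<H}\left|\sum_lb_{i+l}f^H_l\right|^2}{(1+\epsilon)V(f^H)} .$$

The right side tends to $E(f)/V(f)$ as $H\to\infty$ and $\epsilon\to0$. Since $M$ is arbitrary, it suffices to find $f$ with $E(f)/V(f)\ge1/(16\gamma_\star)$.

**Exponential bursts.** Let $\beta(\zeta)=\zeta b(\zeta)$ and $f_l=z^l$ with $|z|<1$. The inner sums in $E(f)$ are the Taylor coefficients of $(\beta(\zeta)-\beta(z))/(\zeta-z)$. The Poisson formula gives

$$E(f)=\frac{1-|\beta(z)|^2}{1-|z|^2},\qquad\text{while}\qquad V(f)=1+\frac{|1-z|}{1-|z|}\le\frac{2|1-z|}{1-|z|}.$$

At $z=\lambda_j$ we have $\beta(z)=0$. Since $E(f)=E(\operatorname{Re}f)+E(\operatorname{Im}f)$, one of these two real sequences has ratio at least $1/(8|1-\lambda_j|)$. For real $z\uparrow1$, the ratio tends to $\beta'(1)/2=(1+\phi'(0))/2$.

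**Choice of the burst.** If $k=0$, then $\gamma_\star=2$ and the second choice suffices. If some $|1-\lambda_j|\le2\gamma_\star$, the first choice suffices.

Otherwise $k\ge1$ and $2\gamma_\star<|1-\lambda_j|<2$ for all $j$. Then $\theta_\star<\pi/3$, so $\phi(\theta_\star)>\pi/3$. For $0\le\theta\le\theta_\star$,
$$|1-\lambda_je^{i\theta}|\ge|1-\lambda_j|-\gamma_\star\ge\tfrac12|1-\lambda_j|,$$
and hence $\phi'(\theta)\le4\phi'(0)$. With $\theta_\star\le\pi\gamma_\star/2$, this gives $\phi'(0)/2>1/(12\gamma_\star)$, so the second choice suffices. ∎

Theorems 4.1 and 4.4 place the minimax coefficient of $\bar RL$ over $\mathcal P(\Lambda)$ between $1/(17\gamma_\star)$ and $34/\gamma_\star$. They also show that the factor $\bar R$ is unavoidable. This corrects a remark after the regret proof in [1], according to which the coefficient of the path length is independent of $\bar R$.

### C. General Costs

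Let the stage cost be $\ell_t(y_t)$, revealed after $u_t$ is applied, with $\nabla\ell_t$ being $1$-Lipschitz. For $Q\succ0$ this covers every cost of $(x_{t+1},u_t)$ whose Hessian lies between $\pm\operatorname{diag}(Q,R)$. In other words, the LQR is designed for a bound on the curvature. For a closed convex set $\mathcal V\ni\nu_0$, consider

$$u_t=-Kx_t+\Sigma^{-1/2}\nu_t,\qquad\nu_{t+1}=\operatorname{proj}_{\mathcal V}\left(\nu_t-\gamma\bar N^\top\nabla\ell_t(y_t)\right).\tag{6}$$

When the $\ell_t$ are $\mu$-strongly convex, we define regret through $J=\sum_{t<T}\ell_t(y_t)+\frac\mu2\|x_T\|_\Pi^2$. Let $\bar\nu_t$ minimize $\ell_t(\bar N\nu)$, and put $\bar y_t=\bar N\bar\nu_t$ and $\bar q_t=\nabla\ell_t(\bar y_t)$. In this subsection, $\bar R$ and $L$ are the Euclidean size and path length of $(\bar y_t,\bar q_t)_{t<T}$. For $\ell_t(y)=\frac12\|y-\rho_{t+1}\|^2$, they are those of the reference in the $Q$-norm.

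**Theorem 4.5.** *Let the plant be in $\mathcal P(\Lambda)$.*

*(i) Let $\ell_t=\ell$ be bounded below, not necessarily convex, and let $\gamma<\gamma_\star/2$. Then $\nu_{t+1}-\nu_t$ and $y_t-\bar N\nu_t$ are square summable, and every limit point of $\nu_t$ is stationary for $\ell(\bar N\,\cdot)$ on $\mathcal V$.*

*(ii) Let the $\ell_t$ be $\mu$-strongly convex, $\mathcal V=\mathbb R^m$, $x_0=0$, $\nu_0=0$ and $\gamma\le\gamma_\star/4$. Then $\mathcal R\le32\bar R(L+\bar R)/(\mu\gamma)$.*

*(iii) Conversely, let $k\ge1$ and $0<\mu\le1$. For the plant (5) with $\epsilon=1$, every $\bar R$ and arbitrarily large $L$, there are random costs as in (ii) on which every causal policy has $\mathbb E\,\mathcal R\ge\bar RL/(136\mu\gamma_\star)$.*

*Proof:* Let $\Delta_t=\nu_{t+1}-\nu_t$ and $\delta^\tau_t=y_t-\bar N(\nu_t+\tau\Delta_t)$ for $\tau\in[0,1]$. The transfer function from $\Delta$ to $\delta^\tau$ is

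$$(1-\tau)\frac{\zeta(N-\bar N)}{1-\zeta}+\tau\frac{\zeta N-\bar N}{1-\zeta}.$$

It is causal and stable. By Lemma 3.2(i), on every initial time interval,

$$\|\delta^\tau\|\le\frac2{\gamma_\star}\|\Delta\|+c_0,\qquad c_0=\|x_0-S\Sigma^{-1/2}\nu_0\|_\Pi .\tag{7}$$

**Part (i).** We use the descent argument for delayed gradients [15]. The projection gives $\langle\bar N^\top\nabla\ell(y_t),\Delta_t\rangle\le-\|\Delta_t\|^2/\gamma$. Hence

$$\ell(\bar N\nu_{t+1})-\ell(\bar N\nu_t)\le-\frac{\|\Delta_t\|^2}\gamma+\|\Delta_t\|\int_0^1\|\delta_t^\tau\|\,d\tau .$$

Summing and using (7),
$$\left(\frac1\gamma-\frac2{\gamma_\star}\right)\|\Delta\|^2\le\ell(\bar N\nu_0)-\inf\ell+c_0\|\Delta\|.$$
Thus $\Delta$ and $\delta^0$ are in $\ell_2$. Passing to the limit in (6) gives stationarity.

**Part (ii).** Continue with $\ell_t=\frac\mu2\|y\|^2$ for $t\ge T$, and put $D=\bar R(L+\bar R)/\gamma$. Let $a_t=y_t-\bar y_t$ and $d_t=\nabla\ell_t(y_t)-\bar q_t$. On any finite initial interval, let $Z=\langle d,a\rangle$. Co-coercivity and strong convexity give $\|d\|^2\le Z$ and $\mu\|a\|^2\le Z$.

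Since $\bar N^\top\bar q_t=0$, we have $\Delta=-\gamma\bar N^\top d$. So (7) gives $\|\delta^{1/2}\|\le\|d\|/2$. Put $w=\nu+\Delta/2-\bar\nu$, so that $a=\delta^{1/2}+\bar Nw$. It follows that

$$\|w\|\le\tfrac32\sqrt{Z/\mu},\qquad \tfrac12Z\le-\langle\Delta,w\rangle/\gamma .$$

Apply Lemma 4.3 to $\bar\nu$, obtaining $s$ and $h$ with $\|h\|^2\le D$. The term $\langle\Delta_t-\gamma h_t,w_t+h_t\rangle$ is the increment of $\frac12\|\nu_t-s_t\|^2$, so its sum is nonnegative. Therefore

$$\tfrac12Z\le\langle h,\Delta/\gamma-w\rangle\le\tfrac52\sqrt{DZ/\mu}.$$

Thus $Z\le25D/\mu$. This holds on the infinite horizon too, and $\nu\in\ell_2$.

Extend the offline optimum $\nu^\star$ by zero. Let $y^\star$ be its output and $a^\star=y^\star-\bar y$. By (4), the costs from time $T$ on sum to at least the terminal cost, with equality for $\nu^\star$. Convexity at $y_t$ and strong convexity at $\bar y_t$ then give

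$$\mathcal R\le Z+\langle\bar q,a-a^\star\rangle-\frac\mu2\|a^\star\|^2 .$$

The sequence $a-a^\star$ is the image of $\nu-\nu^\star$ under the isometry $N$. So the middle term is at most $c(\|a\|+\|a^\star\|)$, where $c^2=\oint\|N^*\hat{\bar q}\|^2$. By $\bar N^\top\bar q_t=0$ and Lemmas 3.2(i) and 4.3,

$$c^2\le\oint\min\left\{1,\frac{\omega^2}{4\gamma^2}\right\}\|\hat{\bar q}\|^2\le\frac54\oint\frac{\omega^2}{\gamma^2+\omega^2}\|\hat{\bar q}\|^2\le\frac54D .$$

Hence $\mathcal R\le Z+c\sqrt{Z/\mu}+c^2/(2\mu)\le32D/\mu$.

**Part (iii).** Here $N=(b,1)^\top/\sqrt2$. With $g$ as in the proof of Theorem 4.4, take
$$\ell_t(y)=\frac\mu2\|y\|^2-\frac{g_{t+1}}{\sqrt2}(1,-1)\,y .$$
Then $\bar y_t=0$, and $\bar q$ has the size and path length of $g$. By (4), $J=\frac\mu2\|\nu\|^2-\langle p,\nu\rangle$, where now $p_t=\frac12\left(\sum_lb_lg_{t+1+l}-g_{t+1}\right)$. So $\mathcal R=\|\mu\nu-p\|^2/(2\mu)$.

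The burst argument applies with $b-1$ in place of $b$ and $1/(8\mu)$ in place of $1/(1+\epsilon)$. For $f_l=z^l$, this adds $1-2\operatorname{Re}b(z)$ to $E(f)$. The two ratios become at least $1/(8|1-\lambda_j|)$ and $\phi'(0)/2$. We showed above that, for $k\ge1$, one of them is at least $1/(16\gamma_\star)$. ∎

By Theorem 3.3(ii), the threshold in part (i) is within a factor of two of the best possible.

## V. Examples

**Explicit margins.** For a single pole $\lambda$, (2) gives $\gamma_\star=1-\lambda$. In general, each factor of $b$ changes by at most $\omega(1+|\lambda_j|)/|1-\lambda_j|$ between $1$ and $\zeta$. Also, (2) implies $1\le|b(e^{i\theta_\star})-1|+\gamma_\star/2$. Hence

$$\frac1{\gamma_\star}\le\frac12+\sum_{j=1}^k\frac{1+|\lambda_j|}{|1-\lambda_j|}.$$

For the lightly damped pair $\pm i(1-\delta)$, this is at most $\frac12+2\sqrt2$ for every $\delta\in(0,1)$. The regret estimates of [1] contain a factor $\delta^{-2}$ in this case.

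**Pure delay.** For $k\ge1$ poles at zero, $\gamma_\star=2\sin\frac\pi{4k+2}$, the threshold of [8]. The minimax coefficient of $\bar RL$ is $\Theta(k)$.

Here every burst supported on $\{0,\dots,k\}$ has $E(f)=\|f\|^2$. A triangular burst then shows that any guarantee of the form $c\sum_t\|r_{t+1}-r_t\|^2$ needs $c=\Omega(k^2)$. Converting it through $\|r_{t+1}-r_t\|\le2\bar R$ loses a factor of order $k$, even for the optimal $c$.

**Both ingredients of SS-OGD are needed.** Take (5) with one pole $\lambda$, where $0<\epsilon<\lambda<1$. Then $A_0=-D_0=\lambda$ and $B_0=C_0=\sqrt{1-\lambda^2}$.

The naive OGD update of [1] uses the direction $Ru_t+B^\top Qe_{t+1}$. Its characteristic function is $1-\zeta+2\alpha\zeta(\epsilon-\lambda b(\zeta))$, which is positive at $0$ and negative at $1$. So this update is unstable for every $\alpha>0$.

Now keep the steady state gradient, but replace the LQR gain by the deadbeat gain $(\lambda/B_0,\ 0)$. Normalize the step by the new steady state curvature, so that $\gamma=\Gamma(1+\epsilon)(1-\lambda)^2$. For $r=0$ and $t\ge1$, the update becomes

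$$v_{t+1}=v_t-\gamma\,\frac{(\epsilon-\lambda)v_t+(1-\epsilon\lambda)v_{t-1}}{(1+\epsilon)(1-\lambda)} .$$

Stability requires $\gamma<(1+\epsilon)(1-\lambda)/(1-\epsilon\lambda)$. This tends to zero as $\lambda\to1$, although all inner-loop poles stay at the origin. For general inner gains, therefore, the poles guarantee no margin.

## VI. Conclusion

We showed that the LQR poles determine the guaranteed step size margin of SS-OGD exactly. Up to absolute constants, the reciprocal of this margin is the minimax coefficient of the path length, and SS-OGD attains it. These statements concern the worst plant with given poles, and an individual plant may allow a larger step or a smaller regret. The best absolute constants and the exact margin for nonquadratic costs remain open.

## Appendix I. Proof of Lemma 3.2

By conjugation, take $\zeta=e^{i\theta}$ with $0\le\theta\le\pi$, so that $\omega=2\sin(\theta/2)$. Let $\Phi=\phi+\theta/2$.

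**The poles bound the speed of $N$.** We recall the proof of the inequality of [10] in the form we need. Let $f=c^*Na$ for complex unit vectors $a$ and $c$, so that $|f|\le1$ on the circle. If $k=0$, then $f$ is constant.

Otherwise let $|\kappa|>1$. By Rouché's theorem, $f-\kappa b$ has $k$ zeros $z_j$ in the open disc. By Lemma 3.1 it is therefore a nonzero multiple of $\prod_j(\zeta-z_j)/(1-\lambda_j\zeta)$. On the circle,

$$\operatorname{Re}\frac{\zeta(f-\kappa b)'}{f-\kappa b}=\sum_j\operatorname{Re}\frac\zeta{\zeta-z_j}+\sum_j\operatorname{Re}\frac{\lambda_j\zeta}{1-\lambda_j\zeta}>\frac k2-\frac k2=0 .$$

Thus $f'\ne\kappa b'$ for all $|\kappa|>1$, which means $|f'|\le|b'|=\phi'$. Hence $\|N'(e^{i\theta})\|\le\phi'(\theta)$.

For $\tau\ge0$, the curve $\theta\mapsto e^{i\tau\theta}N(e^{i\theta})a$ lies on the unit sphere and has speed at most $\phi'+\tau$. Measuring angles by the real part of the inner product,

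$$\angle\left(e^{i\tau\theta}N(e^{i\theta})a,\ \bar Na\right)\le\phi(\theta)+\tau\theta .\tag{8}$$

**The phase below $\theta_\star$.** We claim that, for $0\le\theta\le\theta_\star$,

$$\sin\frac{\phi+\theta}2\le\frac\omega{\gamma_\star},\qquad\tan\frac\Phi2\le\frac\omega{\gamma_\star}.\tag{9}$$

This is immediate for $k=0$, so let $k\ge1$. Comparing $b(\zeta)$ and $b(\bar\zeta)$ factor by factor, and applying the Cauchy–Schwarz inequality,

$$2|\sin\phi|=|b(\zeta)-b(\bar\zeta)|\le\sum_j\frac{2(1-|\lambda_j|^2)\sin\theta}{|1-\lambda_j\zeta|\,|1-\lambda_j\bar\zeta|}\le2\phi'\sin\theta .$$

On $(0,\theta_\star]$, the ratio $\tan(\phi/2)/\tan(\theta/2)$ thus has logarithmic derivative $\phi'/\sin\phi-1/\sin\theta\ge0$. By (2), its value at $\theta_\star$ is $2/\gamma_\star-1$. Therefore

$$\sin\frac{\phi+\theta}2=\cos\frac\phi2\,\sin\frac\theta2\left(1+\frac{\tan(\phi/2)}{\tan(\theta/2)}\right)\le\frac\omega{\gamma_\star}.$$

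Similarly, $\sin\Phi\le\phi'\sin\theta+\sin(\theta/2)\le2\Phi'\tan(\theta/2)$. So $\tan(\Phi/2)/\sin(\theta/2)$ also has a nonnegative logarithmic derivative. Its value at $\theta_\star$ is $2/\gamma_\star$, which proves (9).

**Part (i).** For $\theta\le\theta_\star$ we have $\phi+\theta\le\pi$. Then (8), with $\tau=0$ and $\tau=1$, bounds both norms by $2\sin\frac{\phi+\theta}2$, and (9) applies. For $\theta>\theta_\star$, both norms are at most $2\le2\omega/\gamma_\star$.

**Part (ii).** For a unit vector $a$, write $e^{-i\theta/2}a^*Ga=g-i\psi$, where

$$g=e^{i\theta/2}a^*\bar N^\top Na,\qquad\psi=\omega\,a^*\tilde\Gamma^{-1}a\ge\omega/\gamma .$$

Note that $|g|\le1$. Since $\|Ga\|\ge|a^*Ga|$, it suffices to show

$$|g-i\psi|\ge\frac{1-\eta}{1+\eta}\sqrt{1+\psi^2}.\tag{10}$$

Put $\xi=\eta\psi\ge\omega/\gamma_\star$. If $\xi\ge1$, then $|g-i\psi|\ge\psi-1\ge\frac{1-\eta}{1+\eta}(\psi+1)$, and (10) holds.

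If $\xi<1$, then $\theta<\theta_\star$. By (8) with $\tau=1/2$, and (9),

$$\operatorname{Re}g\ge\cos\Phi\ge c:=\frac{1-\xi^2}{1+\xi^2},\qquad\text{and so}\qquad\operatorname{Im}g\le s:=\frac{2\xi}{1+\xi^2}.$$

When $\psi\ge s$,
$$|g-i\psi|^2\ge c^2+(\psi-s)^2=1+\psi^2-\frac{4\eta\psi^2}{1+\eta^2\psi^2},$$
and (10) follows from $(1+\psi^2)(1+\eta^2\psi^2)\ge(1+\eta)^2\psi^2$.

When $\psi<s$, we have $\psi<1$ and $1+\xi^2<2\eta$. Then $c>\frac{1-\eta}\eta\ge2\,\frac{1-\eta}{1+\eta}$, which again gives (10). ∎

## Appendix II. Proof of Theorem 3.3

Set $r=0$ and let $0<|\zeta|\le1$. Substitute $(x_t,\nu_t)=\zeta^{-t}(x,a)$ into the closed loop. Since $F$ is stable, $a$ determines $x$, and $y_t=N(\zeta)\nu_t$. So $1/\zeta$ is a closed-loop eigenvalue if and only if $G(\zeta)$ is singular.

**Part (i).** Replace $\Gamma$ by $s\Gamma$, with $0<s\le1$. By Lemma 3.2(ii), no eigenvalue lies on the unit circle for any such $s$. By continuity, it suffices to prove stability for small $s$.

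Suppose $G(\zeta)a=0$ with $\|a\|=1$ and $0<|\zeta|\le1$. Then

$$1/\zeta=1-s'g,\qquad g=a^*\bar N^\top N(\zeta)a,\qquad s'=\frac{s}{a^*\tilde\Gamma^{-1}a}\in(0,s\gamma].$$

The maximum principle gives $|g|\le1$. Hence $\zeta=1+O(s)$ and $g=1+O(s)$. For small $s$ this forces $|1/\zeta|<1$, a contradiction.

**Part (ii).** For the plant (5), as $\epsilon\to0$, the function $\gamma G$ converges uniformly on the closed disc to

$$f_\gamma(\zeta)=1-\zeta+\gamma\zeta b(\zeta).$$

By (2), $f_{\gamma_\star}(e^{i\theta_\star})=0$. At any zero $\zeta=e^{i\theta}$ of any $f_\gamma$, we have $\zeta\ne1$ and

$$\zeta f_\gamma'(\zeta)=(\zeta-1)c,\qquad c=1+\phi'(\theta)-\frac\zeta{\zeta-1},\qquad\operatorname{Re}c=\frac12+\phi'(\theta)>0 .$$

Such a zero is simple, and it moves according to $d\log\zeta/d\log\gamma=-1/c$. As $\gamma$ increases, zeros therefore cross the circle only inward, and one does so at $\gamma_\star$.

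Thus $f_\gamma$ has a zero in the open disc for every $\gamma>\gamma_\star$. This zero is not the origin, since $f_\gamma(0)=1$. By Hurwitz's theorem it persists for small $\epsilon>0$, and gives an eigenvalue outside the unit circle. ∎
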